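\documentclass{article}

\usepackage{hyperref}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}

\theoremstyle{remark}
\newtheorem*{example}{Example (TDC)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumptions*}{Assumptions}
\DeclareMathOperator{\Risk}{Risk}

\title{Controlling the False Discovery Rate via Interactive Competition: can memory or randomization replace the +1?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
AdaPT and adaptive knockoffs let an analyst rank the hypotheses interactively, and stop according to the +1 rule of Barber and Cand\`es. We study all stopping rules that see the history of the target and decoy counts and must be valid for every analyst. Among rules whose output stabilizes as true nulls are added, we prove that in this limit the history is useless for every bounded error measure, and that the +1 rule is uniformly most powerful for the FDR at levels that include 0.01, 0.05 and 0.1 for knockoffs. For rational parameters we also prove that any valid rule that never loses to the +1 rule, even a randomized one, asymptotically coincides with it. This holds for independent labels that win at least as often as true nulls, when the discoveries far outnumber $\log n$ and the full list is clearly unacceptable.
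\end{abstract}

\section{Introduction}

Suppose that we test $n$ null hypotheses and reject $R$ of them, $I$ of these wrongly. The false discovery proportion is $\text{FDP}=I/(R\vee1)$, and its expectation is the false discovery rate (FDR) \cite{bh}. One would like as long a list of discoveries as is compatible with $\text{FDR}\le\alpha$, for a given $\alpha\in(0,1)$.

In competition-based testing each hypothesis carries a binary \emph{label}. It is a target win if its p-value is at most a fixed $c\in(0,1)$, and a decoy win otherwise. The hypotheses are ranked, and $T_k$ and $D_k$ count the target and decoy wins among the top $k$. Write
\[
\rho=\frac{c}{1-c},\qquad \theta=\frac{\alpha}{\rho},\qquad B_t=\{(T,D): T\ge1,\ D+t\le\theta T\}.
\]
The procedure $SSS_t+$ reports the target wins among the top
\[
K_t=\textstyle\max_0\{k\le n:(T_k,D_k)\in B_t\}
\]
hypotheses, where $\max_0\emptyset=0$. The choice $t=1$ is Selective SeqStep+ (SSS+), whose FDR control is due to Barber and Cand\`es \cite{bar}. For $c=1/2$ it is the knockoff+ filter \cite{bar,panning} and the corrected form of target-decoy competition (TDC) \cite{elias,he}.

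The +1 costs discoveries, and it rules out every list shorter than $1/\theta$. He et al.\ \cite{he} showed that no $t<1$ works at all levels. Rajchert and Keich \cite{rk} fixed the level, with $c\le1/2$ and $\theta=a/b<1$ in lowest terms. They proved that $t\in(1-1/b,1]$ changes nothing and that $t\le 1-a/b$ loses FDR control. So the +1 is the best additive constant when $a=1$. These results leave open the question behind them, which is whether some other rule could do better. A rule might use a curved boundary, depend on $n$, study the pattern of wins below the cutoff, or toss coins.

The question is especially natural when the ranking is learned. In AdaPT \cite{adapt,chao} and adaptive knockoffs \cite{ren} an analyst removes hypotheses one after another, seeing the labels of the removed ones and the counts of those that remain. The appeal of these methods is that the FDR is controlled \emph{whatever the analyst does}. All of them stop by the rule of SSS+. Chao and Fithian \cite{chao} found the best ranking for this stopping rule, but we know of no optimality theory for the stopping rule itself. Conditional calibration \cite{luo} improves knockoffs by using more of the data than the labels, and e-closure \cite{closure} adds simultaneity to knockoffs without adding discoveries. The complete class theorems of Sun and Wang \cite{sun} concern procedures whose inputs are e-values.

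We give such a theory for rules that may use the whole history of the counts and must be valid for every analyst. It has three parts.

First, Theorem \ref{thm:finite} is a finite-sample constraint on every such rule. It implies that, in the interactive setting, the +1 is the best additive constant for all $\alpha$ and $c$.

Second, call a rule stable if its cutoff converges to a function of the labels as true nulls are appended to the ranking. Theorem \ref{thm:class} shows that, for any bounded error measure, a stable rule can be replaced by one that looks only at the current counts. The replacement has no larger worst-case error and, in the limit of many true nulls, loses no discoveries. For the FDR it follows that SSS+ is uniformly most powerful among stable rules in this limit, under an explicit arithmetic condition on $(\alpha,c)$. With $c=1/2$ the condition holds for every multiple of $0.001$ up to $0.1$.

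Third, Theorem \ref{thm:random} drops stability and allows the number of false nulls to grow with $n$. For rational $\theta$ it bounds the probability that a valid rule that never reports less than SSS+ stops anywhere else. The bound applies to independent labels that are target wins with probability at least $c$. It tends to zero if SSS+ makes many more than $\log n$ discoveries and the full list is clearly unacceptable.

The proofs rest on analysts that a stopping rule cannot detect. The main one shows the rule exactly the same distribution of counts as a fixed ranking would, while keeping true nulls in the list.

\section{Which Lists Can Be Reported}

The following assumptions are in force throughout.

\begin{assumptions*}\
\begin{enumerate}
\item The labels of the true nulls are independent, and each is a target win with probability $c$. They are independent of the labels of the false nulls, which are arbitrary.
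\item Start with $S_n=\{1,\dots,n\}$. At step $k=n,\dots,1$ the \emph{analyst} removes one hypothesis from $S_k$, gives it rank $k$, and leaves $S_{k-1}$. The choice may depend on the counts $(T_k,D_k)$ of $S_k$, the labels already removed, the identities and labels of the false nulls, and independent random numbers.
\item Before the removal at step $k$, a \emph{stopping rule} decides whether to stop. It may use $n$, the counts $(T_j,D_j)$ for all $j\ge k$, and its own independent random number $U$. If it stops at step $K$, it reports the target wins in $S_K$. If it never stops, $K=0$.
\end{enumerate}
\end{assumptions*}

Assumption 2 describes the filtration of \cite{ren}. Knowledge of the false nulls does not enlarge the worst case. Once we condition on their labels they are constants, which can be built into an analyst who sees only what AdaPT reveals. We let the removals continue after the rule has stopped, so that the ranked labels $\omega=(\omega_1,\dots,\omega_n)$ are always defined and do not depend on $U$. We code a target win as 1, and call a pair $(T,D)$ a \emph{state}.

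A rule is \emph{valid for $n$} if its FDR is at most $\alpha$ for all data on $n$ hypotheses and all analysts. It is \emph{valid} if this holds for every $n$. SSS+ is valid \cite{adapt,ren,chao}.

Let $P_0$ be the law of an infinite sequence of true null labels, and let $G_D$ be the number of target wins that precede its $(D+1)$-th decoy win. This negative binomial variable, familiar from \cite{janson,duan}, has mean $\rho(D+1)$. Put
\[
\psi(T,D)=E\min(1,G_D/T),\qquad B^*=\{(T,D):T\ge1,\ \psi(T,D)\le\alpha\}.
\]
Without the truncation at 1 the set $B^*$ would be exactly $B_1$, and the truncation hardly matters. Call $(\alpha,c)$ \emph{regular} if $\theta=a/b$ for positive integers $a,b$ such that
\begin{align}
b\,c^{\lceil1/\theta\rceil-1}<1\quad\text{and}\quad b\,\kappa^2<c(1-\alpha),\label{regular}
\end{align}
where $\kappa=(1-c)(1+1/\theta)\,(c+c\theta)^{1/\theta}$. Lemma \ref{lem:arith} in the supplementary shows that $B^*\setminus B_t$ is finite for all $\alpha$, $c$ and $t<1$, and that $B^*=B_1$ for regular pairs. It also shows that $(\alpha,1/2)$ is regular for every multiple of $0.001$ up to $0.1$, and for $\alpha=0.15$ and $0.2$.

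\subsection{The Swap}

Let $\xi_1,\dots,\xi_N$ be the labels of $N$ true nulls and let $A_l=\xi_1+\dots+\xi_l$. A \emph{backward stopping time} is a variable $\sigma\in\{0,\dots,N\}$ such that $\{\sigma=l\}$ is determined by $A_l,\dots,A_N$. Suppose that these are the only true nulls. The analyst can then read $A_l$ off the counts when $l$ of them remain.

The analyst fills a block of $N$ consecutive ranks as follows. The true nulls $N,N-1,\dots,\sigma+1$ are removed, in this order. The remaining ones, which comprise $i=A_\sigma$ target wins and $j=\sigma-A_\sigma$ decoy wins, are \emph{kept}. In their place the analyst removes $i$ false null target wins and $j$ false null decoy wins, in a uniformly random order. We call this a \emph{swap}.

Given $\sigma$ and $A_\sigma,\dots,A_N$, the labels $\xi_1,\dots,\xi_\sigma$ are themselves in uniformly random order. The swap therefore has two properties.
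\begin{enumerate}[(I)]
\item The displayed block has the law of $N$ true null labels, and it has the same values of $\sigma$ and $A_\sigma$ as $\xi$.
\item The counts after the block are the same as if all $N$ true nulls had been removed.
\end{enumerate}

\begin{theorem}\label{thm:finite}
Let $K$ be any stopping rule that is valid for $n$. Let $x$ be a word of $m$ labels whose first $k\le m$ letters contain $T\ge1$ target wins and $D$ decoy wins, and suppose that $L=\lfloor(n-m)/k\rfloor\ge1$. Let $q$ be the probability that $K=k$ when $\omega$ consists of $x$ followed by independent true null labels. Then
\[
q\,\psi(T,D)\le\alpha+\sqrt{\frac{q(1-q)}{4L}}.
\]
In particular, if $q=1$ then $(T,D)\in B^*$.
\end{theorem}

\begin{corollary}\label{cor:const}
For all $\alpha,c\in(0,1)$ and $t<1$, either $B_t=B_1$ or $SSS_t+$ is not valid.
\end{corollary}

\begin{proof}[Proof of Corollary]
Suppose that $B_t\ne B_1$. Then $B_t\setminus B_{t'}$ is infinite for some $t'<1$. If $\theta=a/b$, this follows by translating a state of $B_t\setminus B_1$ by multiples of $(b,a)$. If $\theta$ is irrational, it follows because the multiples of $\theta$ are dense modulo 1. By Lemma \ref{lem:arith}, some $(T,D)\in B_t$ has $\psi(T,D)>\alpha$. As $\psi$ increases in $D$, we may assume that $(T,D+1)\notin B_t$.

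Let $k=T+D$, and choose an integer $d\ge0$ with $D+d+t>\theta(T+k)$. Let $x$ consist of $T$ target wins followed by $D+d$ decoy wins, and let $n=2k+d$. Whatever the last $k$ labels are, $K_t=k$. So $q=1$, and by Theorem \ref{thm:finite} the rule is not valid.
\end{proof}

\begin{example}
Take $c=1/2$, $\alpha=0.15$ and $t=0.95$, a case that \cite{rk} leaves undecided for a fixed ranking. We can use $(T,D)=(13,1)$ and $d=3$. With only $n=31$ hypotheses, the analyst in the proof below gives $SSS_t+$ an FDR of
\[
\psi(13,1)=(2-17/2^{14})/13\approx0.1538.
\]
\end{example}

For a regular pair, the case $q=1$ says the following. A valid deterministic rule can report a longer list than SSS+, with a cutoff $k\le n/2$, only if that cutoff can be changed by altering the labels of the $k$ lowest ranked hypotheses.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $N=k$, and let $\sigma$ be the largest $l\le k$ with $A_l\le T$ and $l-A_l\le D$. This is a backward stopping time. If $\xi$ is extended to an infinite sequence, position $\sigma+1$ holds either its $(T+1)$-th target win or its $(D+1)$-th decoy win, whichever comes first. Hence
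\begin{align}
A_\sigma=\min(G_D,T).\label{sigma}
\end{align}

Divide the ranks $m+1,\dots,m+Lk$ into $L$ blocks of length $k$, and fix one block $\lambda$. The data consist of $k$ true nulls, $m$ false nulls with the labels in $x$ (the \emph{head}), and $n-m-k$ false nulls with independent Bernoulli($c$) labels (the \emph{fillers}).

At ranks above $m$ and outside block $\lambda$, the analyst removes fillers in a prearranged order. Block $\lambda$ is filled by a swap that uses false nulls from the head. By (II), $S_m$ has the same counts as $x$. At each rank $j=m,\dots,k+1$ the analyst then removes a false null with label $x_j$. One is always available, because the true nulls that were kept include at most $T$ target wins and at most $D$ decoy wins.

By (I), the counts $(T_j,D_j)_{j\ge k}$ have exactly the law under which $q$ was defined. The number of true null target wins in $S_k$ is $Z_\lambda$, the value of $A_\sigma$ computed from the displayed block $\lambda$. Validity therefore gives, under that one law and for every $\lambda$,
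\[
E\big(Z_\lambda\cdot1_{K=k}\big)/T\le\alpha .
\]
By (\ref{sigma}), the variables $Z_\lambda/T$ take values in $[0,1]$ and have mean $\psi(T,D)$. They are independent, so their average $\bar Z$ has variance at most $1/(4L)$. By the Cauchy--Schwarz inequality,
\[
\alpha\ge E(\bar Z\cdot1_{K=k})=q\,\psi(T,D)+\operatorname{Cov}(\bar Z,1_{K=k})\ge q\,\psi(T,D)-\sqrt{\frac{q(1-q)}{4L}}.\qedhere
\]
\end{proof}

\section{When Memory Does Not Help}

Write $K^{(n)}$ for the cutoff of a rule applied to the first $n$ letters of an infinite sequence $\omega$. The rule is \emph{stable} if there is a finite measurable function $K^{(\infty)}$ of $\omega$ alone such that
\[
P_0\big(K^{(n)}\ne K^{(\infty)}\big)\to0 .
\]
Every $SSS_t+$ is stable, since $D_k/T_k\to1/\rho>\theta$ almost surely. A stable rule need not be monotone, and it may depend on $n$ and on the history in any way that is compatible with this limit. Let
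\[
B(K)=\big\{(T,D):T\ge1,\ P_0\big(K^{(\infty)}=T+D,\ T_{T+D}=T\big)>0\big\}
\]
be the set of states at which it can stop in the limit. For any set $B$ of states, the \emph{memoryless rule} $K_B=\max_0\{k:(T_k,D_k)\in B\}$ stops as soon as the counts enter $B$.

We now allow a general loss $\ell(i,T)\in[0,1]$ for a list of $T$ discoveries of which $i$ are false, with $\ell(0,0)=0$. This covers the FDR, tail probabilities and moments of the FDP, and familywise error rates. Let $I_k$ and $J_k$ count the true null target and decoy wins in $S_k$, and let
\[
\Risk(K)=\sup E\,\ell(I_K,T_K),
\]
where the supremum is over all $n$, all data and all analysts. Finally, define
\begin{align*}
\ell_B(i,j)&=\sup\{\ell(i,T):(T,D)\in B,\ T\ge i,\ D\ge j\},\\
V(B)&=\sup_N\,\sup_\sigma\, E\,\ell_B(A_\sigma,\sigma-A_\sigma).
\end{align*}
Here $\sup\emptyset=0$, and $\sigma$ ranges over the backward stopping times for $N$ true nulls. Thus $V(B)$ is the value of an optimal stopping problem for draws from an urn.

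\begin{theorem}\label{thm:class}
Let $K$ be a stable stopping rule and let $B=B(K)$.
\begin{enumerate}[(i)]
\item For every loss, $\Risk(K)\ge V(B)\ge\Risk(K_B)$. The first inequality is an equality if $K$ never reports a non-empty list at a state outside $B$.
\item Fix $f$. The probability that $K$ reports a non-empty list at a state outside $B$ tends to zero as $n\to\infty$, uniformly over all analysts and all data with at most $f$ false nulls. Outside this event, the list of $K_B$ contains the list of $K$.
\end{enumerate}
\end{theorem}

So a stable rule that stops at a state after even one rare history pays, in the worst case, as much as if it always stopped there.

\begin{corollary}\label{cor:ump}
Let $K$ be stable and valid. Then $B(K)\subset B^*$, so $B(K)\setminus B_t$ is finite for every $t<1$. If $(\alpha,c)$ is regular, then with probability tending to one, uniformly as in Theorem \ref{thm:class}(ii), every discovery of $K$ is a discovery of SSS+.
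\end{corollary}

\begin{proof}[Proof of Corollary]
Take $\ell(i,T)=i/(T\vee1)$ and $(T,D)\in B(K)$. The stopping time in (\ref{sigma}) shows that $\psi(T,D)\le V(B(K))\le\Risk(K)\le\alpha$. The rest follows from Lemma \ref{lem:arith} and part (ii).
\end{proof}

\begin{corollary}\label{cor:fdx}
Let $\gamma\in(0,1)$, and let $K$ be a stable rule with $P(\text{FDP}>\gamma)\le\alpha$ for all $n$, all data and all analysts. Then
\[
P_0\big(G_D\le\gamma T\text{ for all }(T,D)\in B(K)\big)\ge1-\alpha .
\]
In particular, there is no $\beta<1$ such that $B(K)$ contains, for every large $D$, a state with
\[
\gamma T\le\rho D+\frac{\beta}{1-c}\sqrt{2cD\log\log D}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary]
For $\ell(i,T)=1_{i>\gamma T}$ the function $\ell_B$ is the indicator of a set. So $V(B)$ is the probability that the infinite walk $(A_l,l-A_l)$ ever visits that set. Since $\lfloor\gamma T\rfloor+1\le T$, this happens exactly when $G_D>\gamma T$ for some $(T,D)\in B$. The last claim is the law of the iterated logarithm for $G_D$, which is a sum of $D+1$ independent geometric variables of variance $c/(1-c)^2$.
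\end{proof}

Simultaneous bands are a known way of bounding the FDP interactively \cite{kr}. Corollary \ref{cor:fdx} shows that a stable rule must pay for such a band even though it reports a single list.

\begin{proof}[Proof of Theorem \ref{thm:class}]
Under $P_0$ the event in (ii) has probability at most $P_0(K^{(n)}\ne K^{(\infty)})$. By Lemma \ref{lem:urn}(b), the law of $\omega$ under any analyst has density at most $\min(c,1-c)^{-f}$ with respect to $P_0$. This proves (ii).

Next, consider any rule $K'$ that reports non-empty lists only at states of $B$. Then $\ell(I_{K'},T_{K'})\le\ell_B(I_{K'},J_{K'})$. By Lemma \ref{lem:urn}(a), given the false nulls and the random numbers, $(I_{K'},J_{K'})$ has the form $(A_\sigma,\sigma-A_\sigma)$. Hence $\Risk(K')\le V(B)$. It remains to prove that $\Risk(K)\ge V(B)$.

Fix $N$, a backward stopping time $\sigma$, and $\epsilon\in(0,1)$. For each pair $(i,j)$ with $i+j\le N$ and $\ell_B(i,j)>0$, choose $(T,D)\in B$ with
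\[
T\ge i,\qquad D\ge j,\qquad \ell(i,T)\ge\ell_B(i,j)-\epsilon,
\]
and put $k=T+D$. The event $\{K^{(\infty)}=k,\ T_k=T\}$ has positive probability under $P_0$. By L\'evy's zero-one law there is a word $x$, of length at least $k$, such that this event has probability at least $1-\epsilon$ under
\[
Q=P_0(\,\cdot\mid\omega\text{ begins with }x).
\]
In particular, the first $k$ letters of $x$ contain $T$ target wins. The objects $T,D,k,x,Q$ depend on $(i,j)$, which ranges over a finite set. Let $m$ exceed the lengths of all the words $x$, and let $n=m+LN$.

The data consist of $N$ true nulls, a head of $m$ false nulls, and $(L-1)N$ fillers. This time all the labels are independent Bernoulli($c$). Let $X$ be the number of target wins in the head. The analyst proceeds as follows.
\begin{enumerate}
\item Divide the ranks above $m$ into $L$ blocks of length $N$, and pick one uniformly at random. Fill it by a swap that uses false nulls from the head, and fill the other blocks with fillers. The swap determines $(i,j)$, and hence $k$ and $Q$.
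\item Draw a word $w$ from the law of $(\omega_1,\dots,\omega_m)$ under $Q(\,\cdot\mid T_m=X)$. At each rank $l=m,\dots,k+1$ remove a false null with label $w_l$.
\end{enumerate}
If $\ell_B(i,j)=0$, or if an instruction cannot be carried out, the analyst continues arbitrarily. Suppose that $\ell_B(i,j)>0$ and $Q(T_m=X)>0$. Then every instruction can be carried out, because the first $k$ letters of $w$ contain $T\ge i$ target wins and $D\ge j$ decoy wins. In this case $T_k=T$ and $I_k=i$.

Condition on the true null labels and on the word $y$ that the swap is to display. This fixes $(i,j)$, and we assume that $\ell_B(i,j)>0$. We compare $Q$ with the law of the intended sequence, which is $w$ followed by the $L$ blocks. Here $w$ is taken to be any word with $X$ target wins if $Q(T_m=X)=0$. Under both laws the first $m$ letters are independent of the rest.

For the first $m$ letters, the total variation distance is that between Binomial($m,c$) and a fixed shift of Binomial($m-|x|,c$). It tends to zero as $m\to\infty$, by the local limit theorem.

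For the remaining letters, the likelihood ratio with respect to $Q$ is
\[
\frac1L\sum_{\lambda=1}^L\frac{1_{\{\text{block }\lambda\text{ equals }y\}}}{P_0(y)},
\]
where $P_0(y)$ is the probability that $N$ true null labels spell $y$. Under $Q$ this ratio has mean 1 and variance at most $1/(LP_0(y))$. So this distance tends to zero as $L\to\infty$.

The event $\{K=k\}$ depends only on $U$ and the counts at steps $k,\dots,n$. These counts are those of the intended sequence whenever $Q(T_m=X)>0$, a condition that holds surely under $Q$. Also, $Q$ has a bounded density with respect to $P_0$, so $Q(K^{(n)}\ne K^{(\infty)})\to0$. Therefore, as $m,L\to\infty$, the conditional probability of $\{K=k,\ T_K=T,\ I_K=i\}$ is at least
\[
Q(K^{(n)}=k)-o(1)\ge1-\epsilon-o(1).
\]
We conditioned on finitely many values, and averaging over them gives
\[
\Risk(K)\ge(1-\epsilon)\big(E\,\ell_B(A_\sigma,\sigma-A_\sigma)-\epsilon\big).
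\]
As $\epsilon$, $N$ and $\sigma$ were arbitrary, the proof is complete.
\end{proof}

\section{When Randomization Does Not Help}

SSS+ typically stops strictly inside $B_1$, and a rule that tosses coins might hope to spend the unused part of the level. Such a rule need not be stable. We now show that for long lists it cannot gain unless it sometimes reports less than SSS+. Note that always reporting every discovery of SSS+ is the same as always having $K\ge K_1$, because the next hypothesis removed could be a target win.

\begin{theorem}\label{thm:random}
Suppose that $\theta$ is rational. There are constants $C,\eta>0$, depending only on $\alpha$ and $c$, with the following property. Let $K$ be any stopping rule that is valid for $n$ and always satisfies $K\ge K_1$. Apply it to a fixed ranking whose labels are independent, each being a target win with probability at least $c$. Then, for every $s\ge1$,
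\[
P(K\ne K_1)\le P(T_{K_1}<s)+Cn^3\big(e^{-\eta s}+P(K_1=n)\big).
\]
\end{theorem}

\begin{corollary}\label{cor:random}
In the setting of Theorem \ref{thm:random}, let $n\to\infty$. Suppose that $T_{K_1}/\log n\to\infty$ in probability and that $\liminf E(D_n)/n>\theta/(1+\theta)$. Then $P(K\ne K_1)\to0$.
\end{corollary}

\begin{proof}[Proof of Corollary]
If $K_1=n$ then $D_n<n\theta/(1+\theta)$, which is exponentially unlikely by Hoeffding's inequality. Now take $s=4\log n/\eta$.
\end{proof}

\subsection{The Careful Analyst}

Rajchert and Keich \cite{rk}, following He et al.\ \cite{he}, place the true nulls at periodic positions chosen to limit how far the counts can jump past the boundary. We use the same idea, but let the analyst choose the positions while the procedure runs.

Write $\theta=a/b$ in lowest terms, and call a state \emph{exposed} if
\[
D<\theta T<D+1 .
\]
Removing a decoy win from an exposed state takes the counts strictly inside $B_1$.

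Consider a fixed ranking in which the true nulls occupy a set $\mathcal N$ of ranks and every false null is a target win. Let $r\ge1$ be an integer smaller than the number of false nulls. The \emph{careful analyst} works on the same data, and at step $k$ acts as follows.
\begin{enumerate}
\item If the state is exposed, remove a false null.
\item Otherwise, if more than $r$ false nulls remain, imitate the fixed ranking: remove a true null if $k\in\mathcal N$, and a false null if $k\notin\mathcal N$.
\item Otherwise, remove a true null.
\end{enumerate}
These instructions apply until SSS+ stops or the false nulls run out, after which the analyst continues arbitrarily. A true null is requested only when $D_k\ge\theta T_k>0$, so one is available.

\begin{example}
For $c=1/2$ and $\alpha=0.1$ the exposed states are those with $10D<T<10D+10$. From $(T,D)=(57,5)$ the careful analyst removes seven false nulls before risking a true null. If that true null is a decoy win, SSS+ stops at $(50,4)$, where $(D+1)/T$ is exactly $0.1$.
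\end{example}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $\beta_j\le1-c$ be the probability of a decoy win at rank $j$. The labels can be generated by making each rank $j$, independently, a true null with probability $\beta_j/(1-c)$ and a false null target win otherwise. The asserted inequality is linear in the law of the labels. So we may assume that $\mathcal N$ is fixed, of size $N$ say, and that every false null is a target win. Then $J_k=D_k$.

Let $r=\lfloor(1-\alpha)s/5\rfloor$. By enlarging $C$ we may assume that $r\ge1$. For the fixed ranking, let $F_k$ be the number of false nulls among the top $k$. Let $v_k$ be the number of $j\in\mathcal N$ with $j>k$ for which $(T_j,D_j)$ is exposed. Define
\[
\mathcal G=\{I_K\ge1,\ F_K-v_K>r\}.
\]
Lemma \ref{lem:typical} shows that
\begin{align}
P(K>K_1,\ T_{K_1}\ge s,\ \mathcal G^c)\le Ce^{-\eta s}.\label{typical}
\end{align}
If there are at most $r$ false nulls, $\mathcal G$ is empty and we are done. Otherwise let $P'$ and $E'$ refer to the careful analyst. Lemma \ref{lem:compare} shows that being careful only makes the relevant histories more likely:
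\begin{align}
P(K>K_1,\ \mathcal G)\le P'(K>K_1,\ I_K\ge1).\label{compare}
\end{align}
Let $\mathcal S$ be the event that $K_1<n$ and $S_{K_1}$ contains a false null. Lemma \ref{lem:land} shows that, under the careful analyst, on $\mathcal S$ we have $D_{K_1}+1=\theta T_{K_1}$ and $D_k\ge1$ for all $k>K_1$. It also shows that
\begin{align}
P'(\mathcal S^c)\le P(K_1=n)+(1-p_0)^{\lfloor r/b\rfloor},\qquad p_0=\Big(\frac a{a+b}\Big)^a.\label{land}
\end{align}

We now bound the FDR under $P'$ from below. Let $M_k=I_k/(\rho(D_k+1))$. When $T_k\ge1$,
\[
\frac{I_k}{T_k}=\alpha M_k+\frac{I_k\,(D_k+1-\theta T_k)}{T_k(D_k+1)} .
\]
If $K>K_1$ and $T_K\ge1$, then $D_K+1-\theta T_K$ is positive, and hence at least $1/b$. Moreover, $T_K(D_K+1)\le n^2$. If $K=K_1$ and $\mathcal S$ occurs, the last term vanishes. So in all cases
\begin{align}
\text{FDP}\ge\alpha M_K\cdot1_{\mathcal S}+\frac{1}{bn^2}\cdot1_{\{K>K_1,\ I_K\ge1\}}.\label{pointwise}
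\end{align}

Let $\tau$ be the larger of $K$ and $\max\{k\ge0:D_k=0\}$. By Lemma \ref{lem:urn}(c) and optional stopping, $E'(M_\tau)=1-c^N$. On $\mathcal S$ we have $\tau=K$. Also $M_\tau\le n/\rho$, and $c^N=P'(D_n=0)\le P'(\mathcal S^c)$. Therefore
\[
E'(M_K\cdot1_{\mathcal S})\ge1-(1+n/\rho)P'(\mathcal S^c).
\]
Take expectations in (\ref{pointwise}). Since $K$ is valid, $E'(\text{FDP})\le\alpha$, and we obtain
\[
P'(K>K_1,\ I_K\ge1)\le\alpha bn^2(1+n/\rho)\,P'(\mathcal S^c).
\]
Together with (\ref{typical}), (\ref{compare}) and (\ref{land}), this gives the theorem after adjusting $C$ and $\eta$.
\end{proof}

\section{Discussion}

The results explain what the +1 pays for. An analyst who watches the decoy count can keep the true nulls at the moment when just $D$ of their decoy wins remain. The target wins kept with them fill $D+1$ gaps between decoy wins. The swap shows that no inspection of the history reveals whether this has happened.

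The theorems concern the guarantee that holds for every analyst. They do not exclude improvements for one particular learning algorithm, or for rules that see the scores and can verify that a prespecified ranking is being followed. For instance, let $c=1/2$ and consider the rule that stops only at $k=5$, and only if $D_5=0$. With a fixed ranking its FDR is at most $\max_j j2^{-j}/5=0.1$, whereas a swap raises it to $\psi(5,0)=31/160$. For the same reason, Corollary \ref{cor:const} does not settle the fixed-ranking cases left open in \cite{rk}.

Some restriction to long lists is needed in Theorem \ref{thm:random}. Suppose that SSS+ has not stopped when $D_k$ first reaches zero, so that $\theta T_k<1$, and let us then stop with probability $\theta T_k$. This is in the spirit of the stochastic rounding of \cite{xr}. The conditional expected FDP at that step is $\theta I_k=\alpha M_k$, so the rule is valid by Lemma \ref{lem:urn}(c). When $\theta<1$ it sometimes reports a short list where SSS+ reports nothing.

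We have not tried to optimize the factor $n^3$ or the rate $\eta$ in Theorem \ref{thm:random}. Its proof needs the counts to land exactly on the boundary, and it does not cover irrational $\theta$.

\newpage

\section*{Supplementary}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Definition}\\
$\rho$, $\theta$ & $c/(1-c)$ and $\alpha/\rho$\\
$S_k$ & The $k$ hypotheses that remain at step $k$\\
$T_k$, $D_k$ & Numbers of target and decoy wins in $S_k$\\
$I_k$, $J_k$ & The same, counting only true nulls\\
$B_t$, $K_t$ & Stopping set and cutoff of $SSS_t+$\\
$P_0$ & Law of an infinite sequence of true null labels\\
$G_D$ & Number of its target wins before the $(D+1)$-th decoy win\\
$\psi$, $B^*$ & $E\min(1,G_D/T)$, and the states where this is at most $\alpha$\\
$B(K)$ & States at which a stable rule can stop in the limit\\
$P$, $P'$ & In Lemmas 3--5, laws under the fixed ranking and careful analyst\\
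\hline
\end{tabular}
\caption{Summary of notation}
\end{table}

\section*{Lemmas used in Sections 2 and 3}

The first lemma collects elementary facts about the protocol. Part (c) is the martingale of \cite{bar,adapt}.

\begin{lemma}\label{lem:urn}
Suppose that there are $N$ true nulls and $f$ false nulls. Condition on the labels of the false nulls and on all auxiliary random numbers. Let $\xi_l$ be the label of the true null that is removed when $l$ true nulls remain.
\begin{enumerate}[(a)]
\item The $\xi_l$ are independent Bernoulli($c$) variables, and $I_K+J_K$ is a backward stopping time for them. Given the past, a true null removed at step $k$ is a decoy win with probability $J_k/(I_k+J_k)$.
\item Every word $w$ of length $n$ satisfies $P(\omega=w)\le\min(c,1-c)^{-f}P_0(w)$.
\item Let $M_k=I_k/(\rho(J_k+1))$. Then $E(M_n)=1-c^N$. Given the past at step $k$, the mean of $M_{k-1}$ is at most $M_k$, with equality if $J_k\ge1$.
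\end{enumerate}
\end{lemma}

\begin{proof}
Everything that happens before $\xi_l$ is revealed is a function of $\xi_1+\dots+\xi_l$ and $\xi_{l+1},\dots,\xi_N$. In particular, $\xi$ determines the order of removal, and hence the original labels. So the map from the original true null labels to $\xi$ is a bijection of $\{0,1\}^N$. It preserves the number of ones, and therefore the law. This and the first sentence give (a).

Likewise $\omega$ determines the original labels. So $P(\omega=w)$ is either zero or the probability of one vector of true null labels. The latter equals $P_0(w)$ divided by $f$ factors, each of which is $c$ or $1-c$. This gives (b).

For (c),
\[
\rho E(M_n)=\sum_{i=1}^N\binom N{i-1}c^i(1-c)^{N-i}=\rho(1-c^N).
\]
Removing a false null leaves $M$ unchanged. If $(I_k,J_k)=(i,j)$ with $j\ge1$ and a true null is removed, the mean of $\rho M_{k-1}$ is
\[
\frac i{i+j}\cdot\frac{i-1}{j+1}+\frac j{i+j}\cdot\frac ij=\frac i{j+1}.
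\]
If $j=0$, then $M$ can only decrease.
\end{proof}

\begin{lemma}\label{lem:arith}
For all $\alpha,c\in(0,1)$ we have $B_1\subset B^*$, and $B^*\setminus B_t$ is finite for every $t<1$. If $(\alpha,c)$ is regular, then $B^*=B_1$. The pair $(\alpha,1/2)$ is regular for $\alpha\in\{0.001,0.002,\dots,0.1\}\cup\{0.15,0.2\}$.
\end{lemma}

\begin{proof}
The function $\psi(y,D)$ is non-increasing in the real variable $y>0$, and
\begin{align}
y\,\psi(y,D)=\rho(D+1)-E(G_D-y)^+.\label{trunc}
\end{align}
This gives $B_1\subset B^*$.

For $1\le z<1/c$ we have $E(z^{G_D})=((1-c)/(1-cz))^{D+1}$. The function $z^{-1/\theta}(1-c)/(1-cz)$ equals 1 at $z=1$. Its unique minimizer is $z=1/(c+c\theta)>1$, where it equals $\kappa$. So $\kappa<1$, and for fixed $c$ it increases with $\theta$. Fix this $z$, and note that
\[
E\big(z^{G_D-(D+1)/\theta}\big)=\kappa^{D+1},\qquad 1-1/z=(1-c)(1-\alpha).
\]

Let $t<1$ and $y=(D+t)/\theta$. Since $u^+\le z^u/\log z$ for all real $u$,
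\[
E(G_D-y)^+\le\kappa^{D+1}z^{(1-t)/\theta}/\log z\to0\quad\text{as }D\to\infty .
\]
For all large $D$, (\ref{trunc}) then gives $y\,\psi(y,D)>\rho(D+t)=\alpha y$, so $B^*$ contains no state $(T,D)$ with $T<y$. Each remaining $D$ has only finitely many $T<y$. Hence $B^*\setminus B_t$ is finite.

Now let $(\alpha,c)$ be regular. It suffices to show that $\psi(T,D)>\alpha$ for $T=\lceil(D+1)/\theta\rceil-1$, whenever this is positive. Since $D+1-\theta T\ge1/b$, by (\ref{trunc}) it is enough that $E(G_D-T)^+<\rho/b$. For $D=0$ the left side is $\rho c^T$, and the first condition in (\ref{regular}) applies. For $D\ge1$, Markov's inequality and the second condition give
\[
E(G_D-T)^+=\sum_{u\ge1}P(G_D\ge T+u)\le\frac{\kappa^{D+1}}{1-1/z}\le\frac{\kappa^2}{(1-c)(1-\alpha)}<\frac\rho b .
\]

Finally, let $c=1/2$, so that $\theta=\alpha$. The following values verify (\ref{regular}). The first row covers the multiples of $0.001$ below $0.1$, and uses the monotonicity of $\kappa$.
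\[
\begin{array}{c|c|c|c|c}
\alpha & b & \lceil1/\theta\rceil-1 & \kappa & c(1-\alpha)\\ \hline
<0.1 & \le1000 & \ge10 & <0.014 & >0.45\\
0.1 & 10 & 9 & <0.014 & 0.45\\
0.15 & 20 & 6 & <0.1 & 0.425\\
0.2 & 5 & 4 & <0.24 & 0.4
\end{array}
\]
\end{proof}

\section*{Lemmas used in Section 4}

We keep the notation from the proof of Theorem \ref{thm:random}. In particular, every false null is a target win.

\begin{lemma}\label{lem:land}
Under the careful analyst, on $\mathcal S$ we have $D_{K_1}+1=\theta T_{K_1}$ and $D_k\ge1$ for all $k>K_1$. Moreover, (\ref{land}) holds.
\end{lemma}

\begin{proof}
The counts can enter $B_1$ only through the removal of a decoy win, which is a true null. On $\mathcal S$ this happens at step $K_1+1$, while the instructions still apply, so the state at that step is not exposed. Hence
\[
\theta T_{K_1}\le D_{K_1+1}=D_{K_1}+1\le\theta T_{K_1},
\]
which proves the first two claims.

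The initial counts do not depend on the analyst, so $P'(K_1=n)=P(K_1=n)$. If $K_1<n$ and $\mathcal S$ fails, then all of the last $r$ false nulls are removed before SSS+ stops. We bound the probability of this, starting from the moment when exactly $r$ false nulls remain.

Let $Y=bD-aT$. While a false null remains, SSS+ stops when $Y\le-b$. The analyst removes a false null when $-b<Y<0$, and a true null when $Y\ge0$. Removing a target win adds $a$ to $Y$, and removing a decoy win subtracts $b$.

An \emph{attempt} begins at an exposed state and lasts until a true null target win is removed, SSS+ stops, or the false nulls run out. The next attempt begins at the next exposed state. False nulls are removed only during attempts.

As long as the true nulls removed in an attempt are decoy wins, $Y$ stays in $\{-b,\dots,a-1\}$ and moves by adding $a$ modulo $a+b$. Since $\gcd(a,a+b)=1$, it visits distinct values until it reaches $-b$. So an attempt removes at most $b-1$ false nulls and at most $a$ true nulls. Each of these true nulls is removed when $bD\ge aT\ge aI$. By Lemma \ref{lem:urn}(a), it is a decoy win with conditional probability at least $a/(a+b)$.

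It follows that an attempt that begins with at least $b$ false nulls ends in $\mathcal S$ with conditional probability at least $p_0$. For all $r$ false nulls to be removed, at least $\lfloor r/b\rfloor$ such attempts must take place and fail. This proves (\ref{land}).
\end{proof}

\begin{lemma}\label{lem:compare}
$P(K>K_1,\ \mathcal G)\le P'(K>K_1,\ I_K\ge1)$.
\end{lemma}

\begin{proof}
Fix $k\ge1$ and a history $h=(T_j,D_j)_{k\le j\le n}$ that avoids $B_1$ and has $P(h)>0$. Let $N_k=k-F_k$. Under $P$ the history determines $I_k=N_k-D_k$ and $v=v_k$. Suppose that $I_k\ge1$ and $F_k-v>r$.

Let $u$ and $d$ be the numbers of target and decoy wins that $h$ assigns to the ranks in $\mathcal N$ above $k$. Then
\[
P(h)=c^u(1-c)^d\binom{N_k}{D_k}c^{N_k-D_k}(1-c)^{D_k}.
\]
The $v$ exposed ranks among these carry target wins, since a decoy win would have taken $h$ into $B_1$.

Along $h$ the careful analyst always has at least $F_k-v>r$ false nulls. So this analyst removes false nulls at those $v$ ranks, and otherwise imitates the fixed ranking. This leaves $N_k+v$ true nulls in $S_k$. By Lemma \ref{lem:urn}(a),
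\[
P'(h)=c^{u-v}(1-c)^d\binom{N_k+v}{D_k}c^{N_k+v-D_k}(1-c)^{D_k}\ge P(h).
\]
Under $P'$ the history gives $I_k=N_k+v-D_k\ge1$. The conditional probability of $K=k$ given $h$ is the same under both laws, because the rule sees only $h$ and $U$. Multiplying by this probability and summing over $k$ and $h$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:typical}
Inequality (\ref{typical}) holds with constants that depend only on $\alpha$ and $c$.
\end{lemma}

\begin{proof}
Work on the event $\{K>K_1,\ T_{K_1}\ge s\}$. List the true null labels in rank order, and extend them to an infinite independent sequence. We exclude three events.

First, suppose that $I_K=0$. As $D_K+1>\theta T_K\ge\theta s$, the first $\lfloor\theta s\rfloor$ true nulls are all decoy wins. This has probability $(1-c)^{\lfloor\theta s\rfloor}$.

Second, suppose that $F_K<(1-\alpha)s/2$. Put $T=T_{K_1}$. Then $I_{K_1}=T-F_{K_1}>(1+\alpha)T/2$, while $D_{K_1}+1\le\lfloor\theta T\rfloor$. So, for some integer $T\ge s$, more than $(1+\alpha)T/2$ true null target wins precede the $\lfloor\theta T\rfloor$-th decoy win. For fixed $T$ their number is a sum of $\lfloor\theta T\rfloor$ independent geometric variables, with mean at most $\alpha T$. Chernoff's bound, summed over $T\ge s$, gives a probability that is exponentially small in $s$.

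Third, suppose that $v_K>r$. Every exposed state met before step $K$ has $D\ge1$, since otherwise $K_1=0$. At such a state $I\le T<2D/\theta$. So by Lemma \ref{lem:urn}(a), a true null removed there is a decoy win with conditional probability at least $\theta/(2+\theta)$. A decoy win would have stopped SSS+ at or before step $K$. Hence the first $r$ true nulls removed at exposed states with $D\ge1$ are all target wins, which has probability at most $(2/(2+\theta))^r$.

Outside these three events we have $I_K\ge1$ and $F_K-v_K\ge(1-\alpha)s/2-r>r$, so $\mathcal G$ occurs.
\end{proof}

\end{document}
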